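\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\NM}{{}^{N}\!\mathcal{M}}
\newcommand{\NMt}{{}^{N}\overline{\mathcal{M}}}

\begin{document}

\title{Asymptotics of sample distance multivariance:\\ a short proof using the centering matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independence tests based on distance multivariance rest on a limit theorem of B\"ottcher: the normalized test statistics converge to Gaussian quadratic forms with expectation 1 under independence, and they diverge almost surely under the respective alternatives. We give a short, self-contained proof. Its main step is an exact formula for the mean square error caused by empirical centering. The formula holds for any number of variables and follows from the fact that the centering matrix is a projection. The only probabilistic limit laws required are the classical strong law of large numbers and the central limit theorem in finite dimensions. One argument covers multivariance, total multivariance and $m$-multivariance, for bounded and unbounded distances. It also shows that the logarithmic moment condition of the original theorem is superfluous.
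\end{abstract}

\noindent\textit{Keywords:} distance multivariance, independence test, Gaussian quadratic form, centering matrix, moment conditions.

\section{Introduction}

Random vectors can be dependent although any two of them are independent. Distance multivariance and total distance multivariance detect such dependence. They were introduced by B\"ottcher, Keller-Ressel and Schilling \cite{BKS} as extensions of distance covariance \cite{SRB}; closely related measures appear in \cite{BG} and \cite{CZ}. Their sample versions are sums over entrywise products of doubly centered distance matrices.

The central limit result for these statistics is B\"ottcher's theorem \cite[Theorem 2.5]{Boe}, on which the tests and the dependence structure estimators of that paper are built. It has two alternative hypotheses, each with its own proof. One proof uses weak convergence of empirical characteristic functions. The other uses degenerate V-statistics and a long moment calculation. Here we provide the following:
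\begin{itemize}
\item A \textbf{single elementary proof} of all assertions of the theorem (Section \ref{sec:proofs}). The passage from empirical to population centering is reduced to the equation $C^2=C$ for the centering matrix $C$ (Lemma \ref{lem:center}), and the divergence follows from Fatou's lemma. No earlier result on multivariance is assumed.
\item A \textbf{weaker hypothesis}: first moments of the distances suffice (Theorem \ref{thm:main}). This answers a question left open in \cite[Remark 8.4]{Boe}.
\item The \textbf{asymptotics of $m$-multivariance}, without any further argument (Section \ref{sec:m}).
\end{itemize}

Convergence in distribution under first moments was known for the Euclidean distance \cite[Proposition 3.2]{CZ} and for two variables, see \cite[Theorem 2.1]{Ede}. The general plan of writing the statistic as a Hilbert space norm and then exchanging the centering is also not new: it was used for three variables and bounded kernels by Rubenstein, Chwialkowski and Gretton \cite{RCG}. Section \ref{sec:compare} compares the methods and lists the ingredients which we owe to earlier work.

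\section{Distance multivariance}\label{sec:defs}

Let $n\ge2$ and let $X=(X_1,\ldots,X_n)$, where $X_i$ takes values in $\R^{d_i}$. The $X_i$ are \textbf{$m$-independent} if every $m$ of them are independent. For each $i$ fix a symmetric Borel measure $\rho_i$ on $\R^{d_i}$ which integrates $1\wedge|t|^2$ and has full support, i.e., it charges every nonempty open set. The associated distance is
\[
\psi_i(y):=\int \bigl(1-\cos(y\cdot t)\bigr)\,\rho_i(dt).
\]
An atom at the origin has no effect on $\psi_i$. Hence we take $\rho_i(\{0\})=0$, which makes $\rho_i$ $\sigma$-finite.

Let $X^{(1)},X^{(2)},\ldots$ be independent copies of $X$. For a sample size $N$ define the $N\times N$ matrices and scaling factors
\[
C:=\Bigl(\delta_{jk}-\frac1N\Bigr)_{j,k},\quad
B_i:=\bigl(\psi_i(X_i^{(j)}-X_i^{(k)})\bigr)_{j,k},\quad
A_i:=-CB_iC,\quad
\hat a_i:=\frac1{N^2}\sum_{j,k=1}^N(B_i)_{jk}.
\]
Put $\cA_i:=A_i/\hat a_i$; throughout, a quotient with denominator 0 is read as 0. For $S\subset\{1,\ldots,n\}$ let
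\[
\NM_S^2:=\frac1{N^2}\sum_{j,k=1}^N\prod_{i\in S}(\cA_i)_{jk}.
\]
The squared \textbf{normalized sample multivariance} is $\NM^2:=\NM^2_{\{1,\ldots,n\}}$, and the squared \textbf{normalized sample total multivariance} is
\begin{equation}\label{eq:total}
\NMt^2:=\frac1{2^n-n-1}\Biggl[\frac1{N^2}\sum_{j,k=1}^N\prod_{i=1}^n\bigl(1+(\cA_i)_{jk}\bigr)-1\Biggr]
=\frac1{2^n-n-1}\sum_{|S|\ge2}\NM_S^2 .
\end{equation}
The second equality holds because the entries of each $\cA_i$ sum to 0. A \textbf{Gaussian quadratic form} is a random variable $\sum_r\lambda_rZ_r^2$ with independent standard normal $Z_r$ and summable constants $\lambda_r\ge0$.

\begin{theorem}[Limits of the test statistics]\label{thm:main}
Suppose that no $X_i$ is almost surely constant and that
\begin{equation}\label{eq:mom}
\E\,\psi_i(X_i)<\infty\quad\text{for } i=1,\ldots,n.
\end{equation}
Then the following hold as $N\to\infty$, for every $\beta>0$:
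\begin{align}
N^\beta\cdot\NM^2&\xrightarrow{a.s.}\infty&&\text{for dependent, $(n-1)$-independent $X_1,\ldots,X_n$,}\label{eq:div}\\
N\cdot\NM^2&\xrightarrow{\ d\ }Q&&\text{for independent $X_1,\ldots,X_n$,}\label{eq:conv}\\
N^\beta\cdot\NMt^2&\xrightarrow{a.s.}\infty&&\text{for dependent $X_1,\ldots,X_n$,}\label{eq:tdiv}\\
N\cdot\NMt^2&\xrightarrow{\ d\ }\overline Q&&\text{for independent $X_1,\ldots,X_n$.}\label{eq:tconv}
\end{align}
Both $Q$ and $\overline Q$ are Gaussian quadratic forms with expectation 1.
\end{theorem}

\begin{proof}
Call a set $S$ \emph{independent} if the $X_i$, $i\in S$, are independent. Call it \emph{minimally dependent} if it is not independent but all its proper subsets are. Let $\cF$ be a nonempty family of sets $S\subset\{1,\ldots,n\}$ with $|S|\ge2$, and put
\[
T_N:=\frac1{|\cF|}\sum_{S\in\cF}\NM_S^2 .
\]
In Section \ref{sec:proofs} we prove two statements.
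\begin{itemize}
\item[(A)] If all $S\in\cF$ are independent, then $N\,T_N$ converges in distribution to a Gaussian quadratic form with expectation 1.
\item[(B)] If some $S\in\cF$ is minimally dependent, then $\liminf_N T_N>0$ almost surely.
\end{itemize}
The family with the single member $\{1,\ldots,n\}$ gives \eqref{eq:div} and \eqref{eq:conv}. By \eqref{eq:total}, the family of all $S$ with $|S|\ge2$ gives \eqref{eq:tdiv} and \eqref{eq:tconv}, since a dependent set of smallest size is minimally dependent and has at least two elements.
\end{proof}

\begin{remark}[The hypotheses]
In \cite[Theorem 2.5]{Boe} it is assumed either that all $\psi_i$ are bounded, or that \eqref{eq:mom} holds together with $\E[(\log(1+|X_i|^2))^{1+\varepsilon}]<\infty$ for all $i$ and some $\varepsilon>0$. Both alternatives imply \eqref{eq:mom}, so Theorem \ref{thm:main} contains that result. It is strictly more general: for $\rho_i(dt)=\ee^{-|t|}|t|^{-1}dt$ on $\R$ one has $\psi_i(y)=\log(1+y^2)$, and \eqref{eq:mom} is the case $\varepsilon=0$.
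\end{remark}

The companion result \cite[Corollary 2.7]{Boe} also remains true under \eqref{eq:mom}, see Section \ref{sec:as}.

\begin{corollary}[Almost sure decay under independence]\label{cor:as}
In the setting of Theorem \ref{thm:main} let $X_1,\ldots,X_n$ be independent and $\beta<1$. Then $N^\beta\cdot\NM^2\to0$ and $N^\beta\cdot\NMt^2\to0$ almost surely.
\end{corollary}

\section{Comparison to other methods of proof}\label{sec:compare}

\subsection{Empirical characteristic functions and V-statistics}

Under the logarithmic moment condition, \eqref{eq:conv} and \eqref{eq:tconv} are derived in \cite{BKS} from a functional limit theorem for empirical characteristic functions. That theorem is the source of the condition. The statistic, however, depends only on an $L^2$ norm, and our proof never leaves $L^2$. Thus no regularity of sample paths is needed.

For bounded $\psi_i$ the proof in \cite[Theorem 8.3]{Boe} compares the statistic with a degenerate V-statistic by computing the second moment of their difference. This calculation is sketched there on the basis of \cite[Theorem 4.15]{BB}; see also \cite[Section 7.1]{Cop}. Both statistics are squared norms, so the calculation is of order four in the underlying functions. We subtract the functions \emph{before} taking the norm. Then only covariances occur, and these are multiples of the entries of $I$ and $C$.

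For the divergence, \cite[Lemma 8.5]{Boe} truncates the measures $\rho_i$ and applies the consistency theorem \cite[Theorem 4.3]{BKS} to each truncation. Fatou's lemma replaces both steps.

\subsection{Hilbert space methods}

Closest to our proof is that of \cite[Theorem 1]{RCG}, which treats three variables and bounded kernels but allows serial dependence and a wider null hypothesis. There the statistic is multiplied out in population centered terms, and the remainders are shown to be negligible using a central limit theorem in Hilbert space. For two variables, tensor products of Hilbert space embeddings are used in \cite{Lyo} and, together with such a limit theorem, in \cite{DFG}.

For $m$ variables, multiplying out the empirical centering produces $2^m-1$ remainders. Lemma \ref{lem:center} needs no such expansion and gives the total mean square error exactly. In the notation of Section \ref{sec:proofs}, the value of $\E\|\hat V_S\|^2$ is known, see \cite[Theorem 4.15]{BB}. Our observation is that $\E\langle\hat V_S,V_S\rangle$ has the same value, so that this mean already determines the approximation error.

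The remaining ingredients are known, and we include their short proofs. The norm representation in Lemma \ref{lem:norm} and the argument for $\|\kappa\|>0$ in the proof of (B) are from \cite[(S.7) and Theorem 3.4]{BKS}. The twofold use of Fatou's lemma in Lemma \ref{lem:scale} is Pratt's argument \cite{Pra}. Lemma \ref{lem:clt} is a special case of the central limit theorem in Hilbert space \cite{Var}, with the usual proof by truncation.

\section{$m$-multivariance}\label{sec:m}

For $2\le m\le n$ the squared \textbf{normalized sample $m$-multivariance} is $\NM_m^2:=\binom nm^{-1}\sum_{|S|=m}\NM_S^2$. Statement (A) requires independence only within each set $S$. Hence we also recover \cite[Theorem 5.2]{Boe}, again without a logarithmic moment.

\begin{corollary}[Limits for $m$-multivariance]
Assume the hypotheses of Theorem \ref{thm:main}. If the $X_i$ are $m$-independent, then $N\cdot\NM_m^2$ converges in distribution to a Gaussian quadratic form with expectation 1. If they are $(m-1)$-independent but not $m$-independent, then $N^\beta\cdot\NM_m^2\to\infty$ almost surely for every $\beta>0$.
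\end{corollary}

\begin{proof}
Apply (A) and (B) to the family of all sets with $m$ elements.
\end{proof}

\section{Further results and proofs}\label{sec:proofs}

The hypotheses of Theorem \ref{thm:main} hold throughout this section. Let $f_i$ be the characteristic function of $X_i$ and let $\hat f_i(t):=\frac1N\sum_{j=1}^N\ee^{\ii t\cdot X_i^{(j)}}$. We center the exponentials in two ways:
\begin{equation}\label{eq:U}
U_i^{(j)}(t):=\ee^{\ii t\cdot X_i^{(j)}}-f_i(t),\qquad
\hat U_i^{(j)}(t):=\ee^{\ii t\cdot X_i^{(j)}}-\hat f_i(t)
=\sum_{l=1}^NC_{jl}\,\ee^{\ii t\cdot X_i^{(l)}}=\sum_{l=1}^NC_{jl}\,U_i^{(l)}(t).
\end{equation}
For a set $S$ and $t=(t_i)_{i\in S}$ put
\[
U_S^{(j)}(t):=\prod_{i\in S}U_i^{(j)}(t_i),\qquad
V_S(t):=\frac1{\sqrt N}\sum_{j=1}^NU_S^{(j)}(t),\qquad
\hat V_S(t):=\frac1{\sqrt N}\sum_{j=1}^N\prod_{i\in S}\hat U_i^{(j)}(t_i).
\]
Further, let
\[
v_i(t):=\E|U_i^{(1)}(t)|^2=1-|f_i(t)|^2,\qquad a_i:=\int v_i\,d\rho_i,\qquad a_S:=\prod_{i\in S}a_i,\qquad \hat a_S:=\prod_{i\in S}\hat a_i .
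\]
The norm $\|\cdot\|$ of a function of $(t_i)_{i\in S}$ is that of $L^2(\rho_S)$, where $\rho_S:=\bigotimes_{i\in S}\rho_i$.

We use Fatou's lemma in the following form. For jointly measurable random functions $g_N\ge0$,
\begin{equation}\label{eq:fatou}
g_N(t)\to g(t)\text{ a.s.\ for each fixed }t
\quad\Longrightarrow\quad
\liminf_N\int g_N\,d\rho_S\ge\int g\,d\rho_S\ \text{ a.s.}
\end{equation}
Indeed, by Fubini's theorem, almost surely the convergence holds for $\rho_S$-almost all $t$.

\subsection{The statistic and its scaling factors}

\begin{lemma}[Norm representation]\label{lem:norm}
$N\cdot\NM_S^2=\|\hat V_S\|^2/\hat a_S$. In particular $\NM_S^2\ge0$.
\end{lemma}

\begin{proof}
The rows of $C$ sum to 0, so \eqref{eq:U} gives
\[
\hat U_i^{(j)}(t)\,\overline{\hat U_i^{(k)}(t)}=-\sum_{l,p=1}^NC_{jl}\Bigl(1-\ee^{\ii t\cdot(X_i^{(l)}-X_i^{(p)})}\Bigr)C_{pk}.
\]
The real part has $\rho_i$-integral $(A_i)_{jk}$. For $j=k$ this shows $\hat U_i^{(j)}\in L^2(\rho_i)$. Hence the imaginary part is integrable, and its integral is 0 because it is odd. By Fubini's theorem, $\|\hat V_S\|^2=\frac1N\sum_{j,k}\prod_{i\in S}(A_i)_{jk}$.
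\end{proof}

\begin{lemma}[Scaling factors]\label{lem:scale}
$0<a_i<\infty$, and $\hat a_i\to a_i$ almost surely.
\end{lemma}

\begin{proof}
Writing out $|f_i|^2$ and $|\hat f_i|^2$ gives $a_i=\E\,\psi_i(X_i^{(1)}-X_i^{(2)})$ and $\hat a_i=\int(1-|\hat f_i|^2)\,d\rho_i$. By the full support, $\psi_i(y)>0$ for $y\ne0$. As $X_i$ is not constant, $a_i>0$. The identity $(1-|z|^2)+|1-z|^2=2(1-\operatorname{Re}z)$ and the strong law yield
\[
\hat a_i+\|1-\hat f_i\|^2=\frac2N\sum_{j=1}^N\psi_i(X_i^{(j)})\xrightarrow{a.s.}2\,\E\,\psi_i(X_i)=a_i+\|1-f_i\|^2 ,
\]
and the limit is finite by \eqref{eq:mom}. By \eqref{eq:fatou}, the lower limit of each of the two terms on the left is at least the corresponding term on the right. Therefore each converges to that term.
\end{proof}

\subsection{Exchanging the centering}

The next lemma is the main step.

\begin{lemma}[Centering identity]\label{lem:center}
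If $S$ is independent and $m:=|S|\ge2$, then
\[
\E\|\hat V_S-V_S\|^2=a_S\Bigl[1-\Bigl(1-\frac1N\Bigr)^m-(N-1)\Bigl(-\frac1N\Bigr)^m\Bigr]\le\frac{(m+1)\,a_S}{N}.
\]
\end{lemma}

\begin{proof}
Fix $t$ and omit it from the notation. The variables $U_i^{(1)},\ldots,U_i^{(N)}$ are independent and centered with variance $v_i$. Thus \eqref{eq:U} and $C^2=C=C^{\top}$ give
\[
\E\Bigl[U_i^{(j)}\overline{U_i^{(k)}}\Bigr]=\delta_{jk}\,v_i,\qquad
\E\Bigl[\hat U_i^{(j)}\overline{U_i^{(k)}}\Bigr]=\E\Bigl[\hat U_i^{(j)}\overline{\hat U_i^{(k)}}\Bigr]=C_{jk}\,v_i .
\]
The samples $(X_i^{(1)},\ldots,X_i^{(N)})$, $i\in S$, are independent, so expectations of products over $i\in S$ factorize:
\[
\E|\hat V_S-V_S|^2=\frac1N\sum_{j,k=1}^N\bigl((C_{jk})^m-2(C_{jk})^m+\delta_{jk}\bigr)\prod_{i\in S}v_i .
\]
Insert the entries of $C$ and integrate with respect to $\rho_S$ to obtain the equality. The bound follows from $1-(1-1/N)^m\le m/N$ and $(N-1)N^{-m}\le1/N$.
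\end{proof}

Unlike $\hat V_S$, the function $V_S$ is a normalized sum of i.i.d.\ terms. For such sums the following standard fact holds.

\begin{lemma}[Norms of i.i.d.\ sums]\label{lem:clt}
Let $Y^{(1)},Y^{(2)},\ldots$ be i.i.d.\ centered random elements of a real separable Hilbert space with $\E\|Y^{(1)}\|^2=1$, and let $W_N:=N^{-1/2}\sum_{j=1}^NY^{(j)}$. Then $\|W_N\|^2$ converges in distribution to a Gaussian quadratic form with expectation 1.
\end{lemma}

\begin{proof}
The covariance operator of $Y^{(1)}$ is positive with trace 1. Hence there is an orthonormal basis $(h_r)$ of eigenvectors, with eigenvalues $\lambda_r\ge0$ summing to 1. Put $Q:=\sum_r\lambda_rZ_r^2$. The coordinates $\langle Y^{(1)},h_r\rangle$ are uncorrelated with variances $\lambda_r$. For fixed $R$, the central limit theorem in $\R^R$ therefore gives $\sum_{r\le R}\langle W_N,h_r\rangle^2\to\sum_{r\le R}\lambda_rZ_r^2$ in distribution. On both sides the omitted sum over $r>R$ is nonnegative with expectation $\sum_{r>R}\lambda_r$. Thus, for $s\in\R$,
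\[
\limsup_N\bigl|\E\,\ee^{\ii s\|W_N\|^2}-\E\,\ee^{\ii sQ}\bigr|\le2|s|\sum_{r>R}\lambda_r\xrightarrow[R\to\infty]{}0.\qedhere
\]
\end{proof}

\subsection{Proof of the statements (A) and (B) (Theorem \ref{thm:main})}

\begin{proof}[Proof of (A)]
For each $S\in\cF$, independence gives $\E\,U_S^{(j)}(t)=0$ for all $t$ and $\E\|V_S\|^2=\E\|U_S^{(j)}\|^2=a_S$. In particular $\|V_S\|$ is bounded in probability. Moreover $\|\hat V_S-V_S\|\to0$ in probability by Lemma \ref{lem:center}, and $\hat a_S\to a_S>0$ by Lemma \ref{lem:scale}. Hence, by Lemma \ref{lem:norm},
\[
N\,T_N=\sum_{S\in\cF}\frac{\|\hat V_S\|^2}{|\cF|\,\hat a_S}=\sum_{S\in\cF}\frac{\|V_S\|^2}{|\cF|\,a_S}+o_P(1).
\]
The last sum is the quantity $\|W_N\|^2$ of Lemma \ref{lem:clt} for
\[
Y^{(j)}:=\Bigl((|\cF|\,a_S)^{-1/2}\,U_S^{(j)}\Bigr)_{S\in\cF}\in\bigoplus_{S\in\cF}L^2(\rho_S).
\]
Here the direct sum is a real separable Hilbert space under $\operatorname{Re}\langle\cdot,\cdot\rangle$. The $Y^{(j)}$ are i.i.d.\ and centered with $\E\|Y^{(j)}\|^2=1$. Now (A) follows from Lemma \ref{lem:clt} and Slutsky's lemma.
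\end{proof}

\begin{proof}[Proof of (B)]
Let $S\in\cF$ be minimally dependent and fix $t$. All factors $U_i^{(j)}(t_i)$ and $\hat U_i^{(j)}(t_i)$ have modulus at most 2. Their difference $\hat f_i(t_i)-f_i(t_i)$ does not depend on $j$ and tends to 0 almost surely. So $N^{-1/2}(\hat V_S(t)-V_S(t))\to0$ almost surely, and the strong law gives
\[
N^{-1/2}\,\hat V_S(t)\xrightarrow{a.s.}\kappa(t):=\E\prod_{i\in S}\bigl(\ee^{\ii t_i\cdot X_i}-f_i(t_i)\bigr).
\]
Multiply out this product. Since all proper subsets $L$ of $S$ are independent,
\[
\kappa(t)=\E\prod_{i\in S}\ee^{\ii t_i\cdot X_i}+\sum_{L\subsetneq S}(-1)^{|S\setminus L|}\prod_{i\in S}f_i(t_i)
=\E\prod_{i\in S}\ee^{\ii t_i\cdot X_i}-\prod_{i\in S}f_i(t_i).
\]
This function is continuous, and it is not identically 0 because $S$ is dependent. As $\rho_S$ has full support, $\|\kappa\|\in(0,\infty]$. Lemmas \ref{lem:norm} and \ref{lem:scale} and \eqref{eq:fatou} now show that almost surely
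\[
\liminf_NT_N\ge\liminf_N\frac{\|N^{-1/2}\hat V_S\|^2}{|\cF|\,\hat a_S}\ge\frac{\|\kappa\|^2}{|\cF|\,a_S}>0.\qedhere
\]
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\subsection{Proof of the almost sure decay (Corollary \ref{cor:as})}\label{sec:as}

By Lemmas \ref{lem:norm} and \ref{lem:scale} it suffices to show $N^{\beta-1}\|\hat V_S\|^2\to0$ almost surely for $|S|\ge2$. By Lemma \ref{lem:center} the series $\sum_NN^{\beta-1}\|\hat V_S-V_S\|^2$ has finite expectation, so its terms tend to 0 almost surely. By Kolmogorov's criterion, a series of independent centered random elements of a Hilbert space converges almost surely if their second moments are summable. This applies to $\sum_jj^{\beta/2-1}U_S^{(j)}$, and Kronecker's lemma yields $N^{\beta-1}\|V_S\|^2\to0$ almost surely. \qed

\end{document}
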